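\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}

\title{On the Best Sparse Approximation of a Matrix Product\\ from the Singular Values of Its Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product $AB$ can be approximated by keeping $k$ of its column--row outer products and reweighting them. The optimal weights for a given subset are known, and the usual bounds on the error of a good subset decay like $k^{-1/2}$. In this paper we determine the worst-case error of the best subset for every pair of singular value sequences, up to absolute constants in the error and in $k$. A single formula gives the answer in the Frobenius norm, the spectral norm and all Schatten norms between them. It is an upper bound in every unitarily invariant norm, and is sharp in all of them when the singular values have light tails. The bound is attained in polynomial time with nonnegative weights. For polynomially decaying singular values it yields exact rates, which exhibit a phase transition.
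\end{abstract}

\section{Introduction}

Sparse sums of rank-one terms are a standard substitute for large matrix products. Given $A\in\R^{m\times n}$ with columns $A_t$ and $B\in\R^{n\times p}$ with rows $B^t$, one replaces $AB=\sum_tA_tB^t$ by $\sum_{t\in J}w_tA_tB^t$, where $J$ has $k$ elements. Drineas et al.~\cite{dkm} showed that independent sampling gives Frobenius error at most $\norm{A}_2\norm{B}_2/\sqrt k$. (We write $\norm{\cdot}_q$ for the $\ell_q$ norm of a sequence and the Schatten norm of a matrix, and $\norm{\cdot}$ for the Euclidean and spectral norms. The letter $C$ denotes absolute constants.)

Belabbas and Wolfe~\cite{bw} found the best weights for a given $J$. Their main theorem states that the least squared Frobenius error is the sum of the entries of the Schur complement of $Q_J$ in $Q=(A^TA)\odot(BB^T)$, where $\odot$ is the entrywise product. By determinantal sampling, they bounded its minimum over $J$ by $(n-k)(k+1)\sum_{i>k}\lambda_i(Q)$. They then related this bound to the singular values of $A$ and $B$ by majorization, and noted that it vanishes when $k$ exceeds the product of the ranks. The bound grows with $n$, and it does not say how large the minimum can actually be.

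Here we answer that question, up to constants, for arbitrary singular values of the two factors. We also go beyond the Frobenius norm, to norms in which the best weights no longer solve a linear system. Our construction controls the individual singular values of the error, and our lower bound for the leading part of the spectrum holds in every unitarily invariant norm. For example, if both factors have singular values $i^{-\nu}$ with $\nu>1/2$, then the worst-case Frobenius error of the best subset has exact order $k^{-\nu}(\log k)^{\nu+1/2}$.

The closest earlier result is that of Cohen et al.~\cite{cnw}, who built on~\cite{bss} to obtain spectral error
\[
\varepsilon\,(\norm A^2+\norm A_2^2/r)^{1/2}(\norm B^2+\norm B_2^2/r)^{1/2}
\]
from $O(r/\varepsilon^2)$ terms. This bound, like the recent leverage score bound of~\cite{cph}, decays no faster than $k^{-1/2}$. In the Frobenius norm the problem is also one of quadrature for the kernel $Q$, for which bounds in terms of the eigenvalues of the kernel are available~\cite{bbc,hol,nsu}. Those eigenvalues depend on the singular vectors of $A$ and $B$, so such bounds answer a different question. The idea of reproducing leading components exactly while averaging the others is familiar from that literature.

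Our proofs borrow several other ideas. Sparsification by repeated partial coloring is due to Reis and Rothvoss~\cite{rr1}, and was combined with linear constraints in~\cite{lwz}. The measure estimate we need comes from the solution of the matrix Spencer problem by Akbas and Sra~\cite{as}. The lower bounds use a Rademacher complexity argument for the nuclear norm, as in~\cite{ss}, and a positivity argument in the spirit of~\cite{hknv}. Our contributions are the formula for the error, the multiscale construction that attains it, and the packing argument that proves it optimal.

Section~\ref{sec:background} recalls the tools from discrepancy theory. Section~\ref{sec:problem} formulates the problem and states the main theorem. We prove the upper bound in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and finish with explicit rates and the cost of the algorithm.

\section{Sparsification Via Partial Coloring}
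\label{sec:background}

We rely on two known results. Let $\gamma$ be the standard Gaussian measure on $\R^n$.

\begin{Lemma}[Reis--Rothvoss {\cite[Theorem 6]{rr2}}]\label{lem:color}
There is an absolute constant $C_1$ with the following property. Let $\mathcal C\subset\R^n$ be symmetric and convex with $\gamma(\mathcal C)\ge e^{-n}$, and let $\mathcal L$ be a subspace of dimension at least $0.9n$. Then some $x\in C_1\mathcal C\cap\mathcal L\cap[-1,1]^n$ has at least $0.8n$ entries equal to $\pm1$, and it can be found in randomized polynomial time.
\end{Lemma}

\begin{Lemma}[Akbas--Sra {\cite[Lemma 2.2]{as}}; see also \cite{bk}]\label{lem:poincare}
Let $H(x)$ be a symmetric matrix depending affinely on $x\in\R^n$ and positive definite for some $x$. Put $W=(\det H)^4H^{-1}$ where $H\succ0$, and $W=0$ elsewhere. For every polynomial vector-valued map $F$, with all integrals taken against $\gamma$,
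\[
\int F^TWF-\Big(\int WF\Big)^T\Big(\int W\Big)^{-1}\Big(\int WF\Big)\le\sum_t\int(\partial_tF)^TW(\partial_tF).
\]
\end{Lemma}

We need the small-ball estimate of~\cite{as} with a trace in place of the matrix dimension. The resolvent argument below is theirs, and we claim no novelty for this variant.

\begin{Lemma}\label{lem:ball}
Let $X_1,\dots,X_n$ be symmetric matrices with $\Gamma:=\sum_tX_t^2\preceq I/5$. Then $\gamma\{x:\norm{\sum_tx_tX_t}\le1\}\ge\exp(-16\tr\Gamma)$.
\end{Lemma}

\begin{IEEEproof}
For $0\le s\le1$ put $Y=\sqrt s\sum_tx_tX_t$ and $Z(s)=\int_{\norm Y<1}\det(I-Y^2)^4\,d\gamma$. Let $\Ex_s$ denote expectation under the corresponding normalized measure. This measure is even, so $\Ex_sY=0$ and
\[
G:=\Ex_s(I-Y)^{-1}=\Ex_s(I-Y^2)^{-1}\succeq I.
\]
Apply Lemma~\ref{lem:poincare} with $H=(I-Y)\oplus(I+Y)$ and $F=(Yf,0)$, for an arbitrary vector $f$. The resolvent $R=(I-Y)^{-1}$ satisfies $RY=R-I$ and $YRY=R-I-Y$. Therefore
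\[
I-G^{-1}=(G-I)-(G-I)G^{-1}(G-I)\preceq s\sum_tX_tGX_t\preceq s\norm G\,\Gamma.
\]
This excludes $\norm G=2$, which would give $1/2\le2/5$. By dominated convergence $G$ is continuous in $s$, and $G=I$ at $s=0$. Hence $\norm G<2$ throughout, and $G-I\preceq2(I-G^{-1})\preceq4s\Gamma$. Differentiation under the integral gives
\[
-(\log Z)'(s)=\frac4s\tr(G-I)\le16\tr\Gamma.
\]
Finally, $Z(0)=1$, and $Z(1)$ is at most the measure in question.
\end{IEEEproof}

\section{Worst-Case Approximation of Matrix Products}
\label{sec:problem}

Let $\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, and let $\Phi^*$ be its dual. Applied to singular values, $\Phi$ defines a unitarily invariant matrix norm, and all such norms arise in this way. It is a \emph{Q-norm} if $\Phi(M)^2=\Psi(MM^T)$ for another such norm $\Psi$; examples are the Schatten norms with $2\le q\le\infty$. We use the standard facts about these norms in~\cite{bhatia}. In particular, for nonnegative sequences $v$ and $v'$,
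\begin{equation}\label{eq:dilate}
\#\{i:v'_i>\theta\}\le2\,\#\{i:v_i>\theta\}\ \text{ for all }\theta\ge0
\quad\Longrightarrow\quad\Phi(v')\le2\Phi(v),
\end{equation}
because a rearrangement of $v'$ is dominated by two disjoint copies of $v$.

Fix nonincreasing, nonnegative, finitely supported sequences $\alpha$ and $\beta$. Call $(A,B)$ \emph{admissible} if $\sigma_i(A)\le\alpha_i$ and $\sigma_i(B)\le\beta_i$ for all $i$; the dimensions are arbitrary. The quantity of interest is
\[
\err_k:=\sup_{(A,B)\text{ admissible}}\ \min_{|\supp w|\le k}\Phi\big(AB-A\diag(w)B\big),
\]
where the weights may have either sign. Prescribing the singular values exactly gives the same supremum: pad with zeros, and note that raising singular values with the singular vectors fixed cannot decrease the error. In the Frobenius norm, $\err_k^2$ is the worst case of the Schur complement expression of~\cite{bw} at the best subset.

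Two special cases suggest the form of the answer. If $A$ has rank one, then the product is essentially a vector, and $k$ weights can reproduce its components along $k$ singular directions of $B$ exactly. If instead both factors have $r$ unit singular values and $r\ll k\ll r^2$, then few entries can be reproduced exactly, but spectral sparsification gives error about $\sqrt{r/k}$. Thus spending $y$ terms on a singular direction should have two effects:
\begin{description}
\item[Exact Reproduction]~\\ Its interactions with the first $y$ directions of the other factor incur no error.
\item[Averaging]~\\ The error in its remaining interactions is reduced by a factor $\sqrt y$.
\end{description}

Accordingly, an \emph{allocation of order $k$} is a sequence of integers $y_1\ge\dots\ge y_k\ge0$. A pair $(i,j)$ with $1\le i\le j\le k$ is \emph{open} if $i>y_j$. With $\max\emptyset=0$, define
\begin{equation}\label{eq:rho}
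g_{ij}:=\max(\alpha_i\beta_j,\alpha_j\beta_i),\qquad
\rho_s(y):=\max\Big\{\frac{g_{ij}}{\sqrt{y_j+1}}:(i,j)\text{ open},\ i\ge s\Big\},\quad1\le s\le k.
\end{equation}
The singular values beyond the $k$th are summarized by
\[
a_k^2:=\alpha_{k+1}^2+\frac1k\sum_{i>k}\alpha_i^2,\qquad b_k^2:=\beta_{k+1}^2+\frac1k\sum_{i>k}\beta_i^2.
\]
Write $\alpha\beta$ for the sequence $(\alpha_i\beta_i)$ and $\mathbf 1_k$ for a sequence of $k$ ones, and let subscripts $\le k$ and $>k$ denote restrictions. Set
\begin{align*}
\head_k&:=\min\{\Phi(\rho(y)):y\text{ an allocation of order }k,\ \norm y_1\le k\},\\
\tail_k&:=b_k\Phi(\alpha_{\le k})+a_k\Phi(\beta_{\le k})+a_kb_k\Phi(\mathbf 1_k)+\Phi((\alpha\beta)_{>k}),\\
\Theta_k&:=\min\{\Phi(\alpha\beta),\ \head_k+\tail_k\}.
\end{align*}

\begin{Theorem}\label{th:main}
There are absolute constants $C_0$ and $C$ such that the following hold for all $\alpha$, $\beta$, $\Phi$ and $k\ge1$, with $K=2500k$.
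\begin{enumerate}
\item[(i)] $\err_{C_0k}\le C\,\Theta_k$, and nonnegative weights suffice.
\item[(ii)] If $\Phi$ is a Q-norm, then $\Theta_K\le C\,\err_k$.
\item[(iii)] If $a_K\le\kappa\alpha_K$ and $b_K\le\kappa\beta_K$ for some $\kappa\ge1$, then $\Theta_K\le C\kappa^2\,\err_k$ for every $\Phi$.
\end{enumerate}
\end{Theorem}

By (ii), every Frobenius or spectral bound that depends only on $k$ and the singular values of the factors is implied by (i), up to constants. The hypothesis of (iii) holds with bounded $\kappa$ for ranks $O(k)$, for geometric decay, and for decay $i^{-\nu}$ with fixed $\nu>1/2$. When the tails are heavy and $\Phi$ is not a Q-norm, we do not claim that (i) is sharp.

\section{Solving the Selection and Reweighting Problem}
\label{sec:upper}

We choose the subset and the weights together. After orthogonal changes of basis and padding with zeros, an admissible pair takes the form
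\[
A=\diag(\alpha)U^T,\qquad B=V\diag(\beta),\qquad\norm U,\norm V\le1.
\]
In these coordinates, partition the error $E=AB-A\diag(w)B$ into blocks $E_{11},E_{12},E_{21},E_{22}$, with $E_{11}$ of size $k\times k$.

\begin{Theorem}\label{th:upper}
Let $y$ be an allocation of order $k$ with $\norm y_1\le4k$. There is a random $w\ge0$ with $\Ex w_t=1$ for all $t$, every realization of which has at most $C_0k$ nonzero entries and satisfies, for $1\le s\le k$,
\begin{equation}\label{eq:blocks}
\sigma_{2s-1}(E_{11})\le8\rho_s(y),\quad\sigma_s(E_{12})\le b_k\alpha_s,\quad\sigma_s(E_{21})\le a_k\beta_s,\quad\norm{E_{22}}\le a_kb_k.
\end{equation}
Consequently, $\Phi(E)\le C\big(\Phi(\rho(y))+\tail_k\big)$ for all $\Phi$ simultaneously.
\end{Theorem}

The norm therefore enters only through the choice of allocation. Theorem~\ref{th:main}(i) follows, since the alternative $w=0$ has error at most $\Phi(\alpha\beta)$ by Horn's inequality for the singular values of a product.

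\begin{IEEEproof}
We first encode all the bounds in~\eqref{eq:blocks} as one spectral norm. Let $u_t^T$ and $v_t^T$ be the rows of $U$ and $V$. Write $\rho=\rho(y)$, $[k]=\{1,\dots,k\}$, and $\wedge,\vee$ for minimum and maximum. The entries to be reproduced exactly are
\[
S:=\{(i,j)\in[k]^2:i\wedge j\le y_{i\vee j}\}.
\]
This set has at most $8k$ elements and is closed under decreasing either index.

For $i\le k$, round $\alpha_i$ and $\beta_i$ up to integer powers of two $\bar\alpha_i$ and $\bar\beta_i$, leaving zeros unchanged. The level sets of $\bar\alpha$ and $\bar\beta$ divide $[k]^2$ into rectangles. Put $L_{ij}=0$ on the rectangles contained in $S$, and $L_{ij}=\bar\alpha_i\bar\beta_j$ on the others. The corner with the largest indices of any rectangle of the second kind lies outside $S$. Applying~\eqref{eq:rho} at that corner, and using that $\rho$ and $y$ are nonincreasing, we get
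\begin{equation}\label{eq:L}
L_{ij}\le4\rho_{i\wedge j}\sqrt{y_{i\vee j}+1}\qquad(i,j\le k).
\end{equation}
Let $\theta$ range over the distinct powers of two obtained by rounding up the positive $\rho_s$. Define $k\times k$ matrices
\[
L^\theta_{ij}:=\begin{cases}L_{ij}/(4\theta)&\text{if }\rho_{i\wedge j}\le\theta,\\0&\text{otherwise,}\end{cases}
\qquad X_t^\theta:=(L^\theta_{ij}u_{ti}v_{tj})_{i,j\le k}.
\]

Next, let $\hat u_t$ be $u_t$ with its $i$th entry multiplied by $\alpha_i/a_k$ for each $i>k$, and define $\hat v_t$ likewise using $\beta_i/b_k$. Here and below $0/0=0$. Put
\[
\xi_t:=\begin{bmatrix}\hat u_t\\ \hat v_t\end{bmatrix},\qquad
\pi_t:=\norm{\xi_t}^2+\sum_{j\le k}y_j(u_{tj}^2+v_{tj}^2),\qquad
X_t:=\xi_t\xi_t^T\oplus\bigoplus_\theta\begin{bmatrix}0&X_t^\theta\\(X_t^\theta)^T&0\end{bmatrix}.
\]
The definitions of $a_k$ and $b_k$ give $\sum_t\xi_t\xi_t^T\preceq2I$ and $\sum_t\norm{\xi_t}^2\le4k$. Hence $\sum_t\pi_t\le12k$. The weights are produced by Algorithm~\ref{alg:round}, in which $C_0\ge200$ is an integer so large that
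\begin{equation}\label{eq:C0}
C_1\sqrt{720/C_0}\,\sum_{l\ge0}0.85^{l/2}\le1.
\end{equation}

\begin{algorithm}
\caption{Multiscale Rounding of a Matrix Product}\label{alg:round}
Start with $w_t=1$ for all $t$. While $N:=|\supp w|>C_0k$:
\begin{enumerate}
\item Set $\Lambda:=\{t\in\supp w:w_t\pi_t\le24k/N\}$.
\item Find $x\in[-1,1]^\Lambda$, with at least $0.8|\Lambda|$ entries equal to $\pm1$, such that $\norm{\sum_tx_tw_tX_t}\le C_1\sqrt{720k/N}$ and
\[
\sum_tx_t=0,\qquad\sum_tx_tw_t\pi_t=0,\qquad\sum_tx_tw_tu_{ti}v_{tj}=0\ \text{ for }(i,j)\in S.
\]
\item Draw one uniform sign $\epsilon$, and set $w_t:=w_t(1+\epsilon x_t)$ for $t\in\Lambda$.
\end{enumerate}
\end{algorithm}

Put $M:=\sum_t(w_t-1)u_tv_t^T$. We show by induction that Step~2 is always feasible and that
\begin{equation}\label{eq:inv}
w\ge0,\qquad\sum_tw_t\pi_t\le12k,\qquad M_{ij}=0\text{ on }S,\qquad\Big\|\sum_t(w_t-1)X_t\Big\|\le1.
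\end{equation}
These relations hold initially. Suppose they hold before some round, and put $\delta=24k/N$. Markov's inequality gives $|\Lambda|\ge N/2\ge100k$. The last relation in~\eqref{eq:inv} gives $\sum_tw_t\xi_t\xi_t^T\preceq3I$. By Lemma~\ref{lem:variance} below,
\[
\sum_{t\in\Lambda}(w_tX_t)^2\preceq6\delta I,\qquad\sum_{t\in\Lambda}\tr\big((w_tX_t)^2\big)\le5\sum_{t\in\Lambda}(w_t\pi_t)^2\le60k\delta.
\]
Lemma~\ref{lem:ball} now shows that $\{x\in\R^\Lambda:\norm{\sum_tx_tw_tX_t}\le\sqrt{30\delta}\}$ has Gaussian measure at least $e^{-32k}\ge e^{-|\Lambda|}$. Step~2 imposes at most $8k+2\le|\Lambda|/10$ linear equations, so Lemma~\ref{lem:color} supplies $x$.

Since $\sum_tx_t=0$, each of the values $1$ and $-1$ occurs at least $0.3|\Lambda|$ times. For either sign $\epsilon$, the new support thus has size at most $0.85N$. The support sizes at the start of the rounds performed so far decrease geometrically and all exceed $C_0k$. By~\eqref{eq:C0}, the norms of the increments of $\sum_t(w_t-1)X_t$ therefore sum to at most one. The other relations in~\eqref{eq:inv} are preserved by construction, which completes the induction. The weights form a martingale with at most $n$ steps, so $\Ex w_t=1$.

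It remains to read off~\eqref{eq:blocks} from $E=-\diag(\alpha)M\diag(\beta)$. As $M$ vanishes on $S$, we have $\bar\alpha_i\bar\beta_jM_{ij}=L_{ij}M_{ij}$ on $[k]^2$. If $\rho_s>0$, take $\theta\in[\rho_s,2\rho_s)$. Then $(L_{ij}M_{ij})_{s\le i,j\le k}$ is a submatrix of $4\theta\sum_t(w_t-1)X_t^\theta$, and has norm at most $8\rho_s$. If $\rho_s=0$, it vanishes by~\eqref{eq:L}. Multiplication by diagonal contractions gives the same bound for $(E_{ij})_{s\le i,j\le k}$. Restoring $s-1$ rows and $s-1$ columns is a perturbation of rank at most $2s-2$, which proves the first bound in~\eqref{eq:blocks}.

The matrix $\hat M=\sum_t(w_t-1)\hat u_t\hat v_t^T$ has norm at most one by~\eqref{eq:inv}. The other three bounds follow from
\[
E_{12}=-b_k\diag(\alpha_{\le k})\hat M_{12},\qquad E_{21}=-a_k\hat M_{21}\diag(\beta_{\le k}),\qquad E_{22}=-a_kb_k\hat M_{22}.
\]
Finally, $\Phi(E_{11})\le16\Phi(\rho)$ by~\eqref{eq:dilate}. The block $E_{22}$ differs by rank at most $C_0k$ from the corresponding block of $AB$, whose norm is at most $\Phi((\alpha\beta)_{>k})$ by Horn's inequality. Treating its first $C_0k$ singular values separately gives $\Phi(E_{22})\le C_0a_kb_k\Phi(\mathbf 1_k)+\Phi((\alpha\beta)_{>k})$. Adding the four blocks proves the last assertion.
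\end{IEEEproof}

The argument used the following variance estimate. Its constants do not depend on the number of scales, which is why no logarithm is lost.

\begin{Lemma}\label{lem:variance}
In the notation above, $\tr X_t^2\le5\pi_t^2$. If $w\ge0$ and $\sum_tw_t\xi_t\xi_t^T\preceq3I$, then $\sum_tw_tX_t^2/\pi_t\preceq6I$.
\end{Lemma}

\begin{IEEEproof}
Both $\sum_{i\le k}(y_i+1)u_{ti}^2$ and $\sum_{j\le k}(y_j+1)v_{tj}^2$ are at most $\pi_t$. Summing a geometric series in~\eqref{eq:L} gives $\sum_\theta(L^\theta_{ij})^2\le2(y_j+1)$. Hence
\[
\tr X_t^2\le\norm{\xi_t}^4+4\sum_{i,j\le k}(y_j+1)u_{ti}^2v_{tj}^2\le5\pi_t^2.
\]

We prove the second claim block by block. For the first block, $(\xi_t\xi_t^T)^2/\pi_t\preceq\xi_t\xi_t^T$. Now fix $\theta$ and $f\in\R^k$. Let $P$ range over the level sets of $\bar\alpha$ within $\{i:\rho_i\le\theta\}$. Column $j$ of $L^\theta$ is constant on each $P$ and vanishes outside their union. Its nonzero values on different sets $P$ are distinct powers of two, none exceeding $\sqrt{y_j+1}$, so their squares sum to at most $2(y_j+1)$. By the Cauchy--Schwarz inequality,
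\[
\norm{(X_t^\theta)^Tf}^2=\sum_{j\le k}v_{tj}^2\Big(\sum_iL^\theta_{ij}f_iu_{ti}\Big)^2\le2\pi_t\sum_P\Big(\sum_{i\in P}f_iu_{ti}\Big)^2.
\]
Multiply by $w_t/\pi_t$ and sum over $t$. By hypothesis the result is at most $6\sum_P\sum_{i\in P}f_i^2\le6\norm f^2$. The same argument with rows and columns exchanged handles $(X_t^\theta)^TX_t^\theta$.
\end{IEEEproof}

\section{Showing That the Bound Is Optimal}
\label{sec:lower}

We now construct products that no choice of $k$ real weights approximates well. The leading and trailing singular values call for different examples. Throughout, $K=2500k$.

\subsection{The Leading Singular Values}

\begin{Theorem}\label{th:lower}
For all $\alpha$, $\beta$ and $\Phi$,
\[
\head_K+\beta_K\Phi(\alpha_{\le K})+\alpha_K\Phi(\beta_{\le K})+\Phi((\alpha\beta)_{>k})\le C\,\err_k.
\]
\end{Theorem}

This implies Theorem~\ref{th:main}(iii), since $\alpha_K\beta_K\Phi(\mathbf 1_K)\le\beta_K\Phi(\alpha_{\le K})$. The hard products are direct sums of rectangular sign matrices. We show that a small value of $\err_k$ limits the total area of such a sum, and then extract a good allocation from a sum of maximal area. This takes three lemmas.

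\begin{Lemma}\label{lem:sign}
For all $r,r'\ge1$ there is $\Sigma\in\{\pm1\}^{r\times r'}$ such that, for every $\ell$, each real matrix $M$ differing from $\Sigma$ in at most $\ell$ entries satisfies $\norm M_1\ge(rr'-4\ell)/(8\sqrt{r\vee r'})$.
\end{Lemma}

\begin{IEEEproof}
Let $\Sigma$ have independent uniform signs. Comparison with a Gaussian matrix gives the standard bound $\Ex\norm\Sigma\le\sqrt{\pi/2}\,(\sqrt r+\sqrt{r'})\le3\sqrt{r\vee r'}$. Put $\tau=rr'/(8\sqrt{r\vee r'})$, and let $\phi$ truncate a real number to $[-1,1]$. As $\phi$ is $1$-Lipschitz, the contraction inequality for Rademacher averages~\cite[Lemma 26.9]{ssbd} gives
\[
\Ex\sup_{\norm M_1\le\tau}\sum_{ij}\Sigma_{ij}\phi(M_{ij})\le\Ex\sup_{\norm M_1\le\tau}\sum_{ij}\Sigma_{ij}M_{ij}=\tau\,\Ex\norm\Sigma\le\frac38rr'.
\]
Fix $\Sigma$ for which the first supremum is less than $rr'/2$. If $\ell\le rr'/4$, then $\sum_{ij}\Sigma_{ij}\phi(M_{ij})\ge rr'-2\ell\ge rr'/2$, and so $\norm M_1>\tau$. For larger $\ell$ the claim is trivial.
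\end{IEEEproof}

Fix $\varepsilon>\err_k$ and put $\lambda=\varepsilon/k$. In the next two lemmas, $z$ is a nonnegative nonincreasing sequence with $\Phi^*(z)\le2$. Let $R,R'\subset[K]$ be nonempty sets, with sizes $r,r'$ and largest elements $i,j$. Call the rectangle $R\times R'$ \emph{heavy} if
\[
z_{i\wedge j}\,\alpha_i\beta_j\ge\lambda\sqrt{rr'(r\vee r')}.
\]
A nonempty subrectangle of a heavy rectangle is heavy. A \emph{packing} is a family of heavy rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Its \emph{area} is the number of cells it covers.

\begin{Lemma}\label{lem:area}
Every packing has area at most $36k$.
\end{Lemma}

\begin{IEEEproof}
Let the rectangles be $R_l\times R'_l$, with sizes $r_l,r'_l$ and largest elements $i_l,j_l$. Place a sign matrix from Lemma~\ref{lem:sign} on each. Define a product with one term for each covered cell $t=(i,j)\in R_l\times R_l'$, namely
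\[
A_t=\frac{\alpha_{i_l}}{\sqrt{r'_l}}\,e_i,\qquad B^t=\frac{\Sigma_{ij}\beta_{j_l}}{\sqrt{r_l}}\,e_j^T,
\]
where the $e_i$ are coordinate vectors. The rows of $A$ have disjoint supports, and row $i\in R_l$ has norm $\alpha_{i_l}\le\alpha_i$. The columns of $B$ behave likewise, so the pair is admissible.

Choose $w$ with at most $k$ nonzero entries and error $\Phi(E)\le\varepsilon$, and let $\ell_l$ of these entries lie in rectangle $l$. Then $E$ is a direct sum of blocks $E_l$ with entries $\alpha_{i_l}\beta_{j_l}(r_lr_l')^{-1/2}\Sigma_{ij}(1-w_{(i,j)})$. Lemma~\ref{lem:sign} and heaviness give
\[
z_{i_l\wedge j_l}\norm{E_l}_1\ge\frac\lambda8(r_lr'_l-4\ell_l).
\]
Let $\zeta$ list each number $z_{i_l\wedge j_l}$ with multiplicity $r_l\wedge r'_l$. A rectangle with $i_l\wedge j_l\le s$ has its row set or its column set inside $[s]$. By disjointness, such rectangles contribute at most $2s$ entries to $\zeta$. Thus $\Phi^*(\zeta)\le4$ by~\eqref{eq:dilate}. Pairing $\zeta$ with the singular values of the blocks yields
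\[
4\varepsilon\ge\sum_lz_{i_l\wedge j_l}\norm{E_l}_1\ge\frac{\varepsilon}{8k}\Big(\sum_lr_lr'_l-4k\Big),
\]
as required.
\end{IEEEproof}

\begin{Lemma}\label{lem:exchange}
There are an allocation $y$ of order $K$ with $\norm y_1\le1152k$, and numbers $x_1\ge\dots\ge x_K\ge1$ with sum at most $2K$, such that $z_ig_{ij}/\sqrt{y_j+1}\le\lambda x_i$ for every open pair $(i,j)$.
\end{Lemma}

\begin{IEEEproof}
Take a packing of maximum area, possibly empty. Let $d_i$ be the number of covered cells in row $i$ plus the number in column $i$. By Lemma~\ref{lem:area}, $\sum_id_i\le72k$. For $i\le K$, let $\delta_i$ be the $\lceil i/2\rceil$th largest of $d_1,\dots,d_K$, so that $\sum_i\delta_i\le144k$. Set
\[
x_i:=2\delta_i+1,\qquad y_j:=4\delta_j+\#\{i:4\delta_i>j\}.
\]
Both sequences are nonincreasing. Moreover $\sum_ix_i\le288k+K\le2K$ and $\norm y_1\le8\sum_i\delta_i\le1152k$.

Let $(i,j)$ be open. From $i>y_j$ we get $4\delta_j<i$. We also get $4\delta_i\le j$, since otherwise the count in the definition of $y_j$ would be at least $i$. At least $\lfloor i/2\rfloor+1\ge x_j$ indices $s\le i$ have $d_s\le\delta_i$; let $R$ consist of $x_j$ of them. In the same way, let $R'$ consist of $x_i$ indices $s\le j$ with $d_s\le\delta_j$.

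Delete the rows $R$ and the columns $R'$ from all rectangles of the packing. The nonempty remainders form a packing, and the area lost is at most $x_j\delta_i+x_i\delta_j<x_ix_j$. If $R\times R'$ were heavy, adding it would contradict maximality. For the same reason $R'\times R$ is not heavy. Since $x_i\ge x_j$ and $z,\alpha,\beta$ are nonincreasing, it follows that $z_ig_{ij}<\lambda x_i\sqrt{x_j}$. Finally, $x_j\le y_j+1$.
\end{IEEEproof}

The allocation just found depends on the test sequence $z$. A minimax argument removes this dependence.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Put $D_l=\{2^l,\dots,2^{l+1}-1\}$ for $1\le2^l\le K$. A \emph{step sequence} is a nonnegative sequence that is constant on each $D_l$ and zero elsewhere. For a step sequence $v$, the envelope $\hat v_s=\max_{i\ge s}v_i$ satisfies the hypothesis of~\eqref{eq:dilate}, because $\max D_l\le2|D_l|$. Passing to the envelope therefore at most doubles $\Phi$ and $\Phi^*$.

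For an allocation $y$ of order $K$, let $h(y)$ be the step sequence whose value on $D_l$ is the maximum of $g_{ij}/\sqrt{y_j+1}$ over open pairs with $i\in D_l$. Its envelope dominates $\rho(y)$.

Let $\mathcal Z$ be the compact convex set of step sequences with $\Phi^*(z)\le1$. For $z\in\mathcal Z$, Lemma~\ref{lem:exchange} applied to $\hat z$ gives an allocation with $\norm y_1\le1152k$ and
\[
\langle z,h(y)\rangle\le\lambda\sum_l2^lx_{2^l}\le2\lambda\sum_{i\le K}x_i\le4\lambda K=10^4\varepsilon.
\]
There are finitely many such allocations. By the minimax theorem, some probability distribution on them satisfies $\langle z,\Ex h(y)\rangle\le10^4\varepsilon$ for all $z\in\mathcal Z$. Averaging over the blocks $D_l$ does not increase $\Phi^*$, so the norm of a step sequence is its largest inner product with an element of $\mathcal Z$. Hence $\Phi(\Ex h(y))\le10^4\varepsilon$.

Now put $\bar y_j=\lfloor2\Ex y_j\rfloor$. This is an allocation with $\norm{\bar y}_1\le2304k<K$. For each $j$, Markov's inequality gives $y_j\le\bar y_j$ with probability at least $1/2$. On that event, a pair $(i,j)$ that is open for $\bar y$ is open for $y$, and its ratio in~\eqref{eq:rho} is at least as large for $y$. Thus $h(\bar y)\le2\Ex h(y)$ entrywise, and
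\[
\head_K\le\Phi(\rho(\bar y))\le2\Phi(h(\bar y))\le4\cdot10^4\varepsilon.
\]
Also $\bar y_K=0$, so $\rho_s(\bar y)\ge g_{sK}$ for all $s\le K$. The same bound therefore holds for $\beta_K\Phi(\alpha_{\le K})$ and $\alpha_K\Phi(\beta_{\le K})$. Let $\varepsilon$ decrease to $\err_k$. Lastly, the pair $A=\diag(\alpha)$, $B=\diag(\beta)$ shows that $\Phi((\alpha\beta)_{>k})\le\err_k$.
\end{IEEEproof}

\subsection{The Trailing Singular Values}

For heavy tails we spread every singular direction evenly over all terms. An approximation must then either shrink toward zero or pick up a large error from the tails.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(ii)]
Let $n$ be a power of two exceeding $K$ and the support sizes of $\alpha$ and $\beta$. Identify $0,\dots,n-1$ with binary vectors, and let $U_{ti}=n^{-1/2}(-1)^{\langle t,i\rangle}$ be the Walsh matrix. Take $A=\diag(\alpha)U^T$ and $B=U\diag(\beta)$, and let $w$ be optimal among vectors with at most $k$ nonzero entries. The error is
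\[
E=\diag(\alpha)(I-\Omega)\diag(\beta),\qquad\Omega_{ij}=\omega(i\oplus j),\qquad\omega(i)=\frac1n\sum_tw_t(-1)^{\langle t,i\rangle},
\]
where $\oplus$ here denotes addition of binary vectors. The diagonal of $E$ is $(1-\omega(0))\alpha\beta$. If $\omega(0)<1/2$, then $\Theta_K\le\Phi(\alpha\beta)\le2\err_k$ and we are done. Assume that $\omega(0)\ge1/2$.

For $2^l\le n$, let $m_c$ be the sum of $w_t/n$ over $t\equiv c\pmod{2^l}$. At most $k$ of the $m_c$ are nonzero, and they sum to $\omega(0)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{i<2^l}\omega(i)^2=2^l\sum_cm_c^2\ge\frac{2^l}{4k}.
\]
The indices below $2^l$ form a subgroup. Hence the leading $2^l\times2^{l'}$ submatrix of $\Omega$ has squared Frobenius norm at least $2^{l+l'}/(4k)$. Rounding down to powers of two gives the bound $rr'/(16k)$ for every leading $r\times r'$ submatrix. Taking nonnegative combinations, we obtain
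\begin{equation}\label{eq:walsh}
\sum_{ij}f_if'_j\,\Omega_{ij}^2\ge\frac{\norm f_1\norm{f'}_1}{16k}
\end{equation}
for all nonnegative nonincreasing $f,f'\in\R^n$.

We return to indices starting at one. Put $\beta'_j=\beta_j\wedge\beta_K$ and $Y=\diag(\alpha)\Omega\diag(\beta')$. The matrix $\diag(\alpha\beta')-Y$ is $E$ times a contraction. So, by Theorem~\ref{th:lower},
\[
\Phi(Y)\le\err_k+\beta_K\Phi(\alpha_{\le K})+\Phi((\alpha\beta)_{>K})\le C\err_k.
\]
On the other hand, $\norm{\beta'}_2^2\ge Kb_K^2$ and $K\ge16k$, so~\eqref{eq:walsh} gives
\[
\sum_{i\le s}\sigma_i(Y)^2\ge\sum_{i\le s}(YY^T)_{ii}\ge b_K^2\sum_{i\le s}\alpha_i^2\qquad(1\le s\le n).
\]
Ky Fan's dominance theorem for $\Psi$ now yields $\Phi(Y)\ge b_K\Phi(\alpha)$. Taking $s=n$ gives $\norm Y_2^2\ge Ka_K^2b_K^2$. As $Y$ has rank at most $k\le K$, its squared singular values weakly majorize $a_K^2b_K^2\mathbf 1_K$, whence $\Phi(Y)\ge a_Kb_K\Phi(\mathbf 1_K)$. Exchanging the roles of $\alpha$ and $\beta$ gives $a_K\Phi(\beta)\le C\err_k$. Together with Theorem~\ref{th:lower}, this bounds every term of $\head_K+\tail_K$ by $C\err_k$.
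\end{IEEEproof}

\section{Explicit Rates and Complexity}

\subsection{Polynomially Decaying Singular Values}

For power laws, the formula reveals a phase transition governed by the norm and by the difference of the two decay rates.

\begin{Corollary}
Let $\Phi=\norm\cdot_q$ with $1\le q\le\infty$. Let $\alpha_i=i^{-\mu}$ and $\beta_i=i^{-\nu}$ for $i\le d$, and zero thereafter, where $\mu\ge\nu>1/2$ and $\mu+\nu>1/q+1/2$. Put $\eta=1/q-1/2-(\mu-\nu)$. For $2\le k\le d/2500$, with constants depending only on $\mu,\nu,q$,
\[
\err_k\asymp\begin{cases}k^{-\nu}&\text{if }\eta<0,\\k^{-\nu}(\log k)^{\nu+1/q}&\text{if }\eta=0,\\k^{-\nu+\eta/2}&\text{if }\eta>0.\end{cases}
\]
\end{Corollary}

\begin{IEEEproof}
Parts (i) and (iii) of Theorem~\ref{th:main} apply, and $\Phi(\alpha\beta)\asymp1$. It suffices to show that $\head_k+\tail_k$ has the stated order for large $k\le d$. Here $g_{ij}=i^{-\mu}j^{-\nu}$ for $i\le j\le k$.

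For the upper bound take $y_j=j\wedge\lfloor(r/j)^c\rfloor$, with $c<2\nu$ close to one and $r<k$. An open pair has $i\ge y_j+1>(r/j)^c$, and so $j\ge i\vee ri^{-1/c}$. With $i_0=r^{c/(1+c)}$, this gives
\[
\rho_i(y)\le\begin{cases}r^{-\nu}\,i^{\nu/c-\mu-1/2}&\text{for }i\le i_0,\\r^{-c/2}\,i^{c/2-\mu-\nu}&\text{for }i>i_0,\end{cases}
\]
since the right side decreases in $i$. At $c=1$ the first exponent of $i$ is $\eta-1/q$ and the second is less than $-1/q$. We choose the parameters as follows.
\begin{itemize}
\item If $\eta<0$, take $c<1$. Then $\norm y_1\lesssim r$ and $\norm\rho_q\lesssim r^{-\nu}$. Choose $r\asymp k$.
\item If $\eta=0$, take $c=1$. Then $\norm y_1\lesssim r\log r$ and $\norm\rho_q\lesssim r^{-\nu}(\log r)^{1/q}$. Choose $r\asymp k/\log k$.
\item If $\eta>0$, take $c>1$. Then $\norm y_1\lesssim i_0^2$ and $\norm\rho_q\lesssim i_0^{\eta-2\nu}$. Choose $i_0\asymp\sqrt k$.
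\end{itemize}
In each case small enough constants ensure $\norm y_1\le k$. Furthermore $\tail_k\lesssim k^{-\nu}\norm{\alpha_{\le k}}_q\le\norm{\rho(y)}_q$, the last step because $y_k=0$.

For the lower bound let $\norm y_1\le k$, so that $y_j\le k/j$. The pair $(2,k)$ is open, giving $\norm\rho_q\gtrsim k^{-\nu}$. So is $(i,i)$ for $i=\lfloor\sqrt k\rfloor+1$, giving $\norm\rho_q\ge i^{1/q-\mu-\nu-1/2}\gtrsim k^{-\nu+\eta/2}$.

Finally let $\eta=0$. Put $n_l=\#\{j:y_j\ge2^l\}$, so that $\sum_l2^ln_l\le2k$. At least half of the integers $1\le l\le l_0:=\lfloor\frac14\log_2k\rfloor$ satisfy $2^ln_l\le4k/l_0$. For each of them, the pair $(2^l,j)$ with $j=(n_l+1)\vee2^l$ is open, and $j\lesssim k/(2^ll_0)$. Hence $\rho_{2^l}\gtrsim2^{-l/q}(k/l_0)^{-\nu}$. Summing $2^{l-1}\rho_{2^l}^q$ over these $l$ gives $\norm\rho_q\gtrsim k^{-\nu}l_0^{\nu+1/q}$.
\end{IEEEproof}

\subsection{Complexity}

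Although $\head_k$ is a minimum over integer partitions, a suitable allocation is easy to find. Given $y$ with $\norm y_1\le k$, replace its entries on each dyadic block by their maximum, and round the positive values up to powers of two. This does not increase $\rho$, and the new sum is at most $4k$. There are at most $16k^2$ nonincreasing sequences of the resulting form, since there are at most $\log_2k+1$ blocks and $\log_2k+3$ values. Trying all those with sum at most $4k$ gives an input to Theorem~\ref{th:upper} with $\Phi(\rho(y))\le\head_k$, after $O(k^2)$ evaluations of $\Phi$.

Algorithm~\ref{alg:round} then needs the singular value decompositions of the two factors and $O(\log n)$ calls to Lemma~\ref{lem:color}, each on a set defined by a spectral norm inequality of polynomial size. It thus runs in randomized polynomial time in the model of~\cite{rr2}. This is more costly than forming $AB$ once; its purpose is to produce a representation whose length is optimal in the worst case. In the Frobenius norm one may finish by applying the optimal reweighting of~\cite{bw} to the selected subset, which cannot increase the error.

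\begin{thebibliography}{99}
\bibitem{dkm} P. Drineas, R. Kannan, and M. W. Mahoney, ``Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication,'' \emph{SIAM J. Comput.}, vol. 36, 2006.
\bibitem{bw} M.-A. Belabbas and P. J. Wolfe, ``On sparse representations of linear operators and the approximation of matrix products,'' arXiv:0707.4448, 2007.
\bibitem{cnw} M. B. Cohen, J. Nelson, and D. P. Woodruff, ``Optimal approximate matrix product in terms of stable rank,'' in \emph{Proc. ICALP}, 2016.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{cph} N. Charalambides, M. Pilanci, and A. O. Hero III, ``Approximate matrix multiplication through joint leverage score sampling,'' arXiv:2610.29466, 2026.
\bibitem{bbc} A. Belhadji, R. Bardenet, and P. Chainais, ``Kernel interpolation with continuous volume sampling,'' in \emph{Proc. ICML}, 2020.
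\bibitem{hol} S. Hayakawa, H. Oberhauser, and T. Lyons, ``Positively weighted kernel quadrature via subsampling,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{nsu} S. Neumayer, M. Sch\"afer, and T. Ullrich, ``Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature,'' arXiv:2610.32699, 2026.
\bibitem{rr1} V. Reis and T. Rothvoss, ``Linear size sparsifier and the geometry of the operator norm ball,'' in \emph{Proc. SODA}, 2020.
\bibitem{lwz} L. C. Lau, R. Wang, and H. Zhou, ``Spectral sparsification by deterministic discrepancy walk,'' in \emph{Proc. SOSA}, 2025.
\bibitem{as} E. Akbas and S. Sra, ``A proof of the matrix Spencer conjecture,'' arXiv:2608.28816, 2026.
\bibitem{ss} N. Srebro and A. Shraibman, ``Rank, trace-norm and max-norm,'' in \emph{Proc. COLT}, 2005.
\bibitem{hknv} A. Hinrichs, D. Krieg, E. Novak, and J. Vyb\'iral, ``Lower bounds for integration and recovery in $L_2$,'' \emph{J. Complexity}, vol. 72, 2022.
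\bibitem{rr2} V. Reis and T. Rothvoss, ``Vector balancing in Lebesgue spaces,'' arXiv:2007.05634, 2020.
\bibitem{bk} N. Bansal and Y. Kook, ``A simpler proof of the matrix Spencer theorem,'' arXiv:2609.16100, 2026.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
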